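\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,array}
\usepackage[margin=1in]{geometry}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{remark}[Lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks
\begin{document}

\title{Weighted spatial averages with missing observations: Sharp truncation errors and the optimal order of the delta method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of a weighted average over randomly reporting sites is commonly approximated by a truncated Taylor series. Seshadri and Pal Majumder recently bounded the error of the truncations that correct only the denominator, for bounded fields, and obtained rates for uniform weights. We treat truncations of every order, allowing unequal weights, independent reporting with site-specific probabilities, and any field with finite second moments. First, we identify the leading error term of each shift-invariant truncation, with a finite-sample remainder whose constant depends only on the order. Second, under a mild restriction on the range of the weights, we determine the largest relative error over all fields, with matching upper and lower bounds and sharp asymptotic constants. For $N$ comparable but unequal weights, the worst-case error of the first-order approximation is of order $N^{-1/2}$, against $N^{-1}$ for uniform weights. One additional covariance term restores the faster rate. Third, for availability below one half, where the series diverges, we find the best order at which to stop and the exact exponential rate of the resulting error. The results also prove the higher-order rates previously predicted by a counting heuristic.
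\end{abstract}

\section*{Keywords}
Ratio estimator; Delta method; H\'ajek estimator; Poisson sampling; Optimal truncation; Spatial dependence

\section{Introduction}

When stations fail to report, a spatial average is renormalized by the weight of those that do. It is then a ratio of two random sums, and its variance is usually obtained from a Taylor expansion. Seshadri \cite{S18} derived the first-order approximation for this setting and later considered convergence \cite{S23}. Seshadri and Pal Majumder \cite{SPM} arranged the approximations in a family $\mu_2^{(n_1,n_2)}$ and studied their errors. Their main result, Theorem~2.4, bounds the error of the $(0,n_2)$ members for bounded fields. For uniform weights, fixed availability, and local spatial dependence, their Proposition~2.6 gives an error $\cO(N^{-2})$ for $(0,1)$. Rates for higher orders are supported there by a counting heuristic and computation, and the effect of unequal weights is explored numerically.

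The problem has a long history in survey sampling. Higher-order approximations for ratio estimators appear in \cite{Tin,KS}, and bounds for the usual approximations under simple random sampling in \cite{DS}. For i.i.d.\ importance sampling, \cite[Proposition~S2.4]{BE} bounds the remainder of the first-order mean squared error under moment conditions. With uniform weights our problem reduces to inverse binomial moments, for which complete asymptotic expansions are known \cite{Stephan,Znidaric,Yu}. That reduction is unavailable for unequal weights. To our knowledge, none of this work determines the worst-case error over fields or the best accuracy attainable along the divergent series.

We use the model of \cite{SPM}, including its extension to unequal reporting probabilities. Site $i\in\{1,\ldots,N\}$ has a weight $\beta_i>0$, with $\sum_i\beta_i=1$, and a field value $r_i$, with $\E r_i^2<\infty$ and $\sigma_{ij}=\Cov(r_i,r_j)$. The indicators $s_i\sim\mathrm{Bernoulli}(\alpha_i)$, $0<\alpha_i<1$, are independent of each other and of the field. As in \cite{SPM}, MCAR (missing completely at random) refers to a common availability $\alpha_i=\alpha$. The estimator is
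\[
\widehat r=\frac RS,\qquad R=\sum_i\beta_is_ir_i,\qquad S=\sum_i\beta_is_i .
\]
We write $m_S=\E S$, $m_R=\E R$, and $m_r=m_R/m_S$, and set $\widehat r=m_r$ on $A_\emptyset=\{S=0\}$. Remark~\ref{rem:general} covers other conventions.

The paper makes four contributions.
\begin{enumerate}
\item We give the signed leading error term of every shift-invariant truncation, and a bound for all other truncations (Theorem~\ref{thm:lead} and Proposition~\ref{prop:other}). The field may be unbounded and arbitrarily correlated, and the constants do not depend on the weights or the availabilities.
\item We determine the largest relative error over all fields, from above and from below (Theorem~\ref{thm:worst}). At odd orders it is governed by a new parameter $\chi$, which under MCAR measures the inequality of the weights.
\item We show that a suitable truncation has exponentially small relative error whether or not the series converges. For $\alpha<\tfrac12$ we find the optimal order and the exact exponent (Theorem~\ref{thm:opt}).
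\item We prove all the error orders listed in \cite[Table~3]{SPM} as upper bounds, and extend them to unequal weights and unbounded fields (Corollary~\ref{cor:local}). Without local dependence, unequal weights behave differently from uniform ones (Corollary~\ref{cor:any}).
\end{enumerate}

Section~\ref{sec:main} states the general results, and Section~\ref{sec:mcar} applies them under MCAR. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses the scope of the results. Appendices~\ref{app:tools}--\ref{app:opt} contain the main proofs.

\section{Truncation error, worst-case accuracy, and optimal order}
\label{sec:main}

Table~\ref{tab:not} lists the notation. Since $\sum_i\pi_i=1$ and $v_i=a_iq_i\pi_i$,
\begin{equation}\label{eq:basic}
\rho^2\le b\max_iq_i\le b,\qquad\text{and}\qquad \nu^2\le4b\quad\text{if }b\le1 .
\end{equation}
Under MCAR, $b=\max_i\beta_i/\alpha$, which for uniform weights is the reciprocal of the expected number of reports. The symbols $C_K,c_K$ denote positive constants depending only on $K$, and may change between occurrences. The relation $\asymp_K$ means equality up to such constants, and $\|\cdot\|$ is the $L^2$ norm.

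\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$q_i=1-\alpha_i$, \ $a_i=\beta_i/m_S$ & probability of not reporting; rescaled weight\\
$\xi_i=a_i(s_i-\alpha_i)$, \ $x=\sum_i\xi_i=S/m_S-1$ & relative fluctuation of the denominator\\
$\pi_i=a_i\alpha_i$, \ $v_i=a_i^2\alpha_iq_i$ & mean and variance of $a_is_i$\\
$\rho^2=\sum_iv_i$, \ $b=\max_ia_i$, \ $\nu=\rho+b$ & measures of concentration of the denominator\\
$\omega=\max_i\beta_i/\min_i\beta_i$ & range of the weights\\
$y_i=r_i-m_r$, \ $\bar y=\sum_i\pi_iy_i$, \ $\tilde y=\sum_iv_iy_i$ & centered field and two weighted sums of it\\
$F=\widehat r-m_r$, \ $L=\sum_ia_is_iy_i$ & centered estimator and its linearization\\
$B=\{x<-\tfrac12\}$, \ $T=\E[F^2\one_B]$ & event of a small denominator; its contribution\\
\hline
\end{tabular}
\caption{Notation.}
\label{tab:not}
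\end{table}

\subsection{The truncations and their exact remainder}

The approximations of \cite{SPM} are $\mu_2^{(n_1,n_2)}=\Var(P_{n_1,n_2})$, where
\[
P_{n_1,n_2}=\frac{R-m_R}{m_S}\sum_{j=0}^{n_1}(-x)^j+m_r\sum_{j=0}^{n_2}(-x)^j .
\]
Put $K=n_1+1$. We have $(R-m_R)/m_S=L+m_rx$ and $L=F(1+x)$ on every reporting pattern, including $A_\emptyset$. Summing the finite geometric series gives
\begin{equation}\label{eq:id}
P_{n_1,n_2}=m_r+L\sum_{j=0}^{K-1}(-x)^j+m_rd(x)=\widehat r-F(-x)^K+m_rd(x),
\end{equation}
where $d(x)=\sum_{j=0}^{n_2}(-x)^j-\sum_{j=0}^{K}(-x)^j$. Exact remainders of this kind are classical, and \cite{SPM} uses the one for $(0,1)$. The polynomial $d$ vanishes when $n_2=K$. These are the shift-invariant truncations of \cite{SPM}, for which we write
\[
\cV_K=\mu_2^{(K-1,K)},\qquad \Delta_K=\Var(\widehat r)-\cV_K .
\]
Since $L=\bar y+\sum_iy_i\xi_i$ and $\E\bar y=0$, the first-order approximation is
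\begin{equation}\label{eq:V1}
\cV_1=\E L^2=\E\bar y^2+\sum_iv_i\,\E y_i^2 .
\end{equation}

\subsection{The leading term of the error}

\begin{Theorem}[Truncation error at every order]\label{thm:lead}
Let $b\le1$ and $K\ge1$. For every field with finite second moments,
\begin{equation}\label{eq:lead}
|\Delta_K-\Gamma_K|\le C_K\big(b\,\nu^{K-1}\cV_1+T\big),
\end{equation}
where
\[
\Gamma_K=\begin{cases}
-4\,K!!\,\rho^{K-1}\sum_{i,j}\pi_iv_j\sigma_{ij},&K\text{ odd},\\[3pt]
2\,(K-1)!!\,\rho^{K-2}\big(\rho^2\cV_1+K\,\E\tilde y^2\big),&K\text{ even}.
\end{cases}
\]
Moreover,
\begin{equation}\label{eq:T}
T\le e^{-1/(8b)}\min\Big\{\max_i\E y_i^2,\ 4\omega^2b^{-3}\cV_1\Big\}.
\end{equation}
In particular, if
\begin{equation}\label{eq:range}
\log\omega\le\frac1{20\,b},
\end{equation}
then $T\le4b^{-3}e^{-1/(40b)}\cV_1$, and $T$ may be omitted from Eq.~\eqref{eq:lead}.
\end{Theorem}

The proof is in Appendix~\ref{app:lead}. Condition~\eqref{eq:range} allows the weights to differ by a factor exponential in $1/b$. Section~\ref{sec:ex} shows that it is sharp apart from the constant. The remaining truncations differ from $\cV_K$ by terms involving the mean level.

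\begin{Proposition}[The other truncations]\label{prop:other}
Let $b\le1$, $K=n_1+1\ne n_2$, and $n=\min(K,n_2)$. Put $\zeta=\nu^{n+1}$ for even $n$ and $\zeta=b\nu^n$ for odd $n$. Then, with $C$ depending only on $n_1$ and $n_2$,
\[
\big|\mu_2^{(n_1,n_2)}-\cV_K\big|\le C\big(|m_r|\,\zeta\sqrt{\cV_1}+m_r^2\,\nu^{2n+2}\big).
\]
\end{Proposition}

This is also proved in Appendix~\ref{app:lead}.

\begin{remark}[Other conventions and reporting laws]\label{rem:general}
Equations~\eqref{eq:id} and~\eqref{eq:lead} hold, with the same proofs, for any square-integrable value $r_*$ of $\widehat r$ on $A_\emptyset$. The only change is that $T$ increases by $\E[(r_*-m_r)^2\one_{A_\emptyset}]$.

Equation~\eqref{eq:id} also holds for any joint law of reporting and field with $m_S>0$, which is the generality of the first inequality in \cite[Theorem~2.4]{SPM}. If $|r_i|,|r_*|\le\Lambda$, then $|F|\le2\Lambda$, and substituting $F=L-Fx$ gives
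\[
\|\widehat r-P_{n_1,n_2}\|\le\delta:=\|Lx^K\|+2\Lambda\|x^{K+1}\|+|m_r|\,\|d(x)\| .
\]
Hence $|\Var(\widehat r)-\mu_2^{(n_1,n_2)}|\le2\delta\sqrt{\Var(\widehat r)}+\delta^2$. This covers every truncation and has no rare-event term.
\end{remark}

\subsection{The largest relative error over all fields}

For given weights and availabilities, define
\[
\cE_K=\sup\frac{|\Var(\widehat r)-\cV_K|}{\cV_1},
\]
where the supremum is over all fields with finite second moments and $\cV_1>0$. When $\cE_1\le\tfrac12$, dividing by $\Var(\widehat r)$ instead changes $\cE_K$ by a factor $1+\cO(\cE_1)$. We need one further parameter, $\chi\ge0$, defined by
\begin{equation}\label{eq:chi}
\chi^2=\rho^2-\Big(1+\sum_i\frac{\alpha_i}{q_i}\Big)^{-1}.
\end{equation}
Appendix~\ref{app:worst} shows that the right side is nonnegative, and that $\chi$ is the largest possible covariance of $x$ with a linear combination of the $s_i$ having unit norm.

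\begin{Theorem}[Sharp worst-case accuracy]\label{thm:worst}
Let $b\le1$ and $K\ge1$, and assume Eq.~\eqref{eq:range}.

(i) We have $|\cE_K-\cE_K^0|\le C_Kb\,\nu^{K-1}$, where
\[
\cE_K^0=\begin{cases}
2\,K!!\,\rho^{K-1}\chi,&K\text{ odd},\\[2pt]
2\,(K-1)!!\,\rho^{K-2}(\rho^2+K\chi^2),&K\text{ even}.
\end{cases}
\]

(ii) Let site $1$ have the largest weight, and suppose that $\max(b,\rho^2/q_1)\le c_K$. Under MCAR this is just $b\le c_K$. Then
\begin{equation}\label{eq:two}
\cE_K\asymp_K\begin{cases}
(\rho+b)^{K-1}(\chi+b),&K\text{ odd},\\[2pt]
(\rho+b)^K,&K\text{ even}.
\end{cases}
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:worst}. Part (i) gives the exact asymptotic constant whenever $\cE_K^0$ dominates the remainder. Part (ii) gives the correct order in the other regimes as well. Under MCAR it is uniform in $\alpha\in(0,1)$, so it includes availabilities that tend to $0$ or $1$ as the network grows.

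\subsection{How far the series should be taken}

Under MCAR the truncated variances converge only when $\alpha>\tfrac12$, apart from trivial cases \cite[Remark~2.2]{SPM}. Divergent asymptotic series can often be stopped so as to leave an exponentially small error; see, for example, \cite{CK}. We now quantify this for the present series.

Call a sequence of networks \emph{regular} if $A^{-1}\le N\beta_i\le A$ for a fixed $A$, and the empirical distribution of the $N\beta_i$ converges weakly to the law of a variable $W$. Then $\E W=1$, and uniform weights have $W=1$. Define
\[
\Psi(t)=\E\log\big(1-\alpha+\alpha e^{tW/\alpha}\big)-t,\qquad
J(k)=\min_{t>0}\Big\{k\log\frac{k}{et}+\Psi(t)\Big\},\quad k>0 .
\]

\begin{Theorem}[Optimal truncation]\label{thm:opt}
(i) Let $b\le\tfrac18$ and assume Eq.~\eqref{eq:range}. For $K=\lfloor1/(8b)\rfloor$ we have $\cE_K\le Ce^{-c/b}$, with absolute constants $C,c>0$.

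(ii) Assume MCAR with fixed $\alpha<\tfrac12$ and a regular sequence of networks. The equation $J(k)=J(2k)$ has a unique positive root $k_*$, and $J(k_*)<0$. For large $N$ the minimum of $\cE_K$ over $K\ge1$ is attained, and any minimizer $K_N$ satisfies
\[
\frac{K_N}{N}\longrightarrow k_*,\qquad \frac1N\log\cE_{K_N}\longrightarrow J(k_*).
\]
\end{Theorem}

The proof is in Appendix~\ref{app:opt}. Patterns with $|x|<1$ contribute an error of size $|x|^K$, which falls with $K$. Patterns with $x>1$ contribute $x^{2K}$, which grows. The equation $J(k)=J(2k)$ balances the two.

\section{Consequences under MCAR}
\label{sec:mcar}

With a common availability and $q=1-\alpha$, we have $\pi_i=\beta_i$ and $v_i=(q/\alpha)\beta_i^2$. Equation~\eqref{eq:chi} becomes
\begin{equation}\label{eq:chimcar}
\chi^2=\frac q\alpha\sum_i\Big(\beta_i-\frac1N\Big)^2+\frac{q^2}{\alpha N(q+\alpha N)} .
\end{equation}
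Thus $\chi$ is of order $\rho^2$ for uniform weights, but can be comparable to $\rho$ otherwise.

\subsection{Local dependence}

\begin{Corollary}[Rates for every truncation]\label{cor:local}
Fix $\alpha\in(0,1)$. Suppose that $\max_i\beta_i=\cO(N^{-1})$, $\max_i\E r_i^2=\cO(1)$, and $\sum_{i\ne j}|\sigma_{ij}|=\cO(N)$. For every fixed $n_1,n_2\ge0$,
\[
\big|\Var(\widehat r)-\mu_2^{(n_1,n_2)}\big|=\cO\big(N^{-1-\lceil n/2\rceil}\big),\qquad n=\min(n_1+1,n_2).
\]
\end{Corollary}

\textbf{Proof.} Here $b$, $\nu^2$, and $\cV_1$ are $\cO(N^{-1})$, and $m_r=\cO(1)$. Also $\sum_{i,j}\pi_iv_j\sigma_{ij}=\cO(N^{-2})$, and $\E\tilde y^2\le\rho^2\cV_1$ by the Cauchy--Schwarz inequality. The first bound in Eq.~\eqref{eq:T} makes $T$ exponentially small. Theorem~\ref{thm:lead} therefore gives $\Delta_K=\cO(N^{-1-\lceil K/2\rceil})$ for $K=n_1+1\ge n$. In Proposition~\ref{prop:other}, the first term is $\cO(N^{-1-\lceil n/2\rceil})$ and the second is $\cO(N^{-1-n})$. \hfill$\square$

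\medskip
The cases $(0,0)$ and $(0,1)$ extend \cite[Proposition~2.6]{SPM}. For $(0,n_2)$ with $n_2\ge2$, the corollary improves the bound proved there from $N^{-3/2}$ to $N^{-2}$. Along $(0,1),(1,2),(2,3),\ldots$ it gives $N^{-2},N^{-2},N^{-3},N^{-3},\ldots$, as predicted in \cite[Remark~3.1]{SPM}.

\subsection{Arbitrary dependence}

\begin{Corollary}[Worst-case constants]\label{cor:any}
Fix $\alpha\in(0,1)$ and $K\ge1$. For a regular sequence of networks, with $\theta^2=\Var(W)$,
\[
\Big(\frac{\alpha N}{q}\Big)^{K/2}\cE_K\longrightarrow
\begin{cases}
2\,K!!\,\theta\,(1+\theta^2)^{(K-1)/2},&K\text{ odd},\\[2pt]
2\,(K-1)!!\,(1+\theta^2)^{K/2-1}\{1+(K+1)\theta^2\},&K\text{ even}.
\end{cases}
\]
For uniform weights, $\cE_K$ is of exact order $N^{-\lceil K/2\rceil}$.
\end{Corollary}

\textbf{Proof.} We have $b=\cO(N^{-1})$ and $\omega\le A^2$, so Eq.~\eqref{eq:range} holds for large $N$. Further, $\alpha N\rho^2/q\to1+\theta^2$, and $\alpha N\chi^2/q\to\theta^2$ by Eq.~\eqref{eq:chimcar}. The limits follow from Theorem~\ref{thm:worst}(i). For uniform weights $\chi\le\rho^2\le b$, and Theorem~\ref{thm:worst}(ii) gives the last assertion. \hfill$\square$

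\medskip
For uniform weights, \cite{SPM} showed that the relative error of $(0,1)$ is at most of order $\rho^2$ under any spatial dependence. When $\theta>0$, the worst-case error is instead of order $\rho$, and it improves at every step of the series.

\begin{remark}[A corrected first-order formula]\label{rem:corr}
Taking $K=1$ in Theorem~\ref{thm:lead} shows that, under $b\le1$ and Eq.~\eqref{eq:range},
\[
\Big|\Var(\widehat r)-\Big(\mu_2^{(0,1)}-4\,\frac{1-\alpha}{\alpha}\sum_{i,j}\beta_i\beta_j^2\sigma_{ij}\Big)\Big|
\le C\,\frac{\max_i\beta_i}{\alpha}\,\mu_2^{(0,1)}
\]
for every field, with an absolute constant $C$. The correction is shift invariant and uses the same covariances as $\mu_2^{(0,1)}$. For regular networks it gives relative error $\cO(N^{-1})$.
\end{remark}

\section{Examples}
\label{sec:ex}

Throughout the examples and appendices, $Z,Z_1,\ldots,Z_N$ are independent symmetric random signs, independent of the reporting.

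\paragraph{Two levels of weight.}
Let $N$ be even and $\alpha=\tfrac12$. Give half the sites weight $1/(2N)$ and the rest weight $3/(2N)$. Then $\theta=\tfrac12$ and $\rho^2=5/(4N)$, while
\[
\cE_1\sim N^{-1/2},\qquad\cE_2\sim\frac7{2N}.
\]
A bounded field attains the first rate. Take $r_i=Z(h+u_i)$, with $u_i=3$ at light sites, $u_i=-1$ at heavy sites, and $h=\pm\tfrac32N^{-1/2}$. Then $\cV_1\sim9/(2N)$ and $\Gamma_1\sim3h/N$, so $\Delta_1/\cV_1\sim\pm N^{-1/2}$. With unequal weights, the first-order approximation can therefore err in either direction for a strongly correlated field.

\paragraph{One very light site.}
Let $\alpha=\tfrac12$, with weights proportional to $(1,\ldots,1,\varepsilon)$ and $\varepsilon=e^{-(N-1)/2}$. Then $b=2/(N-1+\varepsilon)$ and $\log\omega\le1/b$. Take $r_N=Z$ and $r_i=0$ otherwise. We have $\cV_1=(b\varepsilon)^2/2$, whereas the pattern in which only site $N$ reports gives $\Var(\widehat r)\ge2^{-N}$. Hence
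\[
\Var(\widehat r)/\cV_1\ge b^{-2}(e/2)^{N-1}.
\]
Since $\cV_K\le C_K\cV_1$ by Eq.~\eqref{eq:id} and Lemma~\ref{lem:mom}(a), $\cE_K\to\infty$ for each fixed $K$. Thus $1/20$ cannot be replaced by $1$ in Eq.~\eqref{eq:range}.

\paragraph{A divergent series.}
For uniform weights and $\alpha=0.3$, solving $J(k)=J(2k)$ numerically gives $k_*\approx0.26$ and $J(k_*)\approx-0.18$. In a large network the best order is about $0.26N$, and the worst-case relative error decays exponentially at a rate of about $0.18$ per site.

\section{Discussion and conclusions}
\label{sec:disc}

Three quantities determine how accurate a fixed shift-invariant truncation can be guaranteed to be: the coefficient of variation $\rho$ of the denominator, the largest rescaled weight $b$, and the parameter $\chi$. All three can be computed without knowing the field. For uniform weights $\chi$ is no larger than $b$, which hides the leading error term at odd orders. For unequal weights that term can dominate, so rules of thumb drawn from uniform weights can be much too optimistic. Remark~\ref{rem:corr} removes it at first order.

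The results have limitations. The three theorems require independent reporting, and for dependent outages we have only the bound of Remark~\ref{rem:general}. The constants in the remainders and in Eq.~\eqref{eq:range} have not been optimized, so the bounds should not be read as numerical guarantees for small networks. The exact exponent in Theorem~\ref{thm:opt} is proved only for regular networks with a fixed common availability below one half. Finally, the moments of the field are treated as known.

\appendix

\section{Tools: moments of the denominator weighted by a square}
\label{app:tools}

Let $\mathcal A$ be the space of variables $Y=\bar Y+\sum_ih_i\xi_i$ with deterministic real coefficients. For such a variable,
\[
\bar Y=\E Y,\qquad \tilde Y:=\E[Yx]=\sum_iv_ih_i,\qquad \|Y\|^2=\bar Y^2+\sum_iv_ih_i^2 .
\]
Conditionally on the field, $L\in\mathcal A$, with $\bar L=\bar y$ and $\tilde L=\tilde y$. We can therefore apply the next lemma to $L$ given the field and then average. This is why second moments of the field suffice.

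\begin{Lemma}\label{lem:mom}
Let $b\le1$ and $Y,Y'\in\mathcal A$.

(a) For $p\ge1$, $\E[Y^2|x|^p]\le8\{\tfrac54(\sqrt p\,\rho+pb)\}^p\|Y\|^2$. In particular, $\E[Y^2|x|^p]\le C_p\nu^p\|Y\|^2$.

(b) $\Pb(B)\le e^{-1/(8b)}$ and $\E[Y^2\one_B]\le4b^{-1}e^{-1/(8b)}\|Y\|^2$.

(c) For integers $K\ge1$, $|\E[YY'x^K]-\mathcal G_K(Y,Y')|\le C_Kb\,\nu^{K-1}\|Y\|\,\|Y'\|$, where
\[
\mathcal G_K(Y,Y')=\begin{cases}
K!!\,\rho^{K-1}(\bar Y\tilde Y'+\bar Y'\tilde Y),&K\text{ odd},\\[2pt]
(K-1)!!\,\rho^{K-2}\big(\rho^2\E[YY']+K\tilde Y\tilde Y'\big),&K\text{ even}.
\end{cases}
\]
\end{Lemma}

\textbf{Proof.} We may assume $\|Y\|=1$. Put $\psi_i(t)=\log\E e^{t\xi_i}$ and $\psi=\sum_i\psi_i$. We use the standard device of exponential tilting. Under the law with density $e^{tx-\psi(t)}$, the $\xi_i$ are independent, with means $\psi_i'(t)$ and variances $\psi_i''(t)$. Hence
\begin{equation}\label{eq:tilt}
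\E[Y^2e^{tx}]=e^{\psi(t)}\Big[\Big(\bar Y+\sum_ih_i\psi_i'(t)\Big)^2+\sum_ih_i^2\psi_i''(t)\Big],
\qquad
\psi_i''(t)=\frac{v_ie^{ta_i}}{(q_i+\alpha_ie^{ta_i})^2}.
\end{equation}
Note that $\psi_i(0)=\psi_i'(0)=0$ and $\sum_iv_i|h_i|\le\rho(\sum_iv_ih_i^2)^{1/2}\le\rho$. For real $t$ with $|t|b\le\tfrac12$ we have $\psi_i''\le v_ie^{|t|a_i}\le2v_i$. Integrating gives $|\psi_i'|\le2v_i|t|$ and $\psi\le\rho^2t^2$. By the Cauchy--Schwarz inequality, the square bracket in Eq.~\eqref{eq:tilt} is then at most $3+4\rho^2t^2$.

(a) The preceding bounds give $\E[Y^2e^{t|x|}]\le8e^{2\rho^2t^2}$ for $0<t\le1/(2b)$. Use
\begin{equation}\label{eq:power}
|x|^p\le\Big(\frac p{et}\Big)^pe^{t|x|}
\end{equation}
with $t=p/\{2(\sqrt p\,\rho+pb)\}$. Then $tb\le\tfrac12$ and $2\rho^2t^2\le p/2$. The claim follows since $2e^{-1/2}<\tfrac54$.

(b) For $t\ge0$, the inequality $e^{-u}\le1-u+u^2/2$, valid for $u\ge0$, gives $\psi(-t)\le\tfrac12t^2\sum_ia_i\pi_i\le\tfrac12bt^2$. Take $t=1/(2b)$ and use $\one_B\le e^{-t/2-tx}$. This proves the first bound. The second follows from Eq.~\eqref{eq:tilt}, because $3+4\rho^2t^2\le4/b$.

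(c) For complex $|w|\le\tfrac12$ we have $|e^w-1|<\tfrac23$, so $|q_i+\alpha_ie^w|\ge\tfrac13$. Thus the $\psi_i$ and Eq.~\eqref{eq:tilt} extend analytically to $|t|\le1/(2\nu)$. The function $e^w(q_i+\alpha_ie^w)^{-2}-1$ vanishes at $0$ and is bounded by $16$ on $|w|\le\tfrac12$. By Schwarz's lemma it is at most $32|w|$ in modulus.

With $\eta=16b/\nu\le16$, we therefore have $|\psi_i''(t)-v_i|\le\eta v_i$ for $|t|\le1/(2\nu)$. Integrating, and using $\rho|t|\le\tfrac12$,
\[
\big|\psi-\tfrac12\rho^2t^2\big|\le\frac\eta8,\qquad
\Big|\sum_ih_i\psi_i'-\tilde Yt\Big|\le\frac\eta2,\qquad
\Big|\sum_ih_i^2(\psi_i''-v_i)\Big|\le\eta .
\]
Since $|\bar Y|\le1$ and $|\tilde Yt|\le\tfrac12$, it follows that on this disc
\[
\Big|\E[Y^2e^{tx}]-e^{\rho^2t^2/2}\big(1+2\bar Y\tilde Yt+\tilde Y^2t^2\big)\Big|\le C\,\frac b\nu ,
\]
with $C$ absolute. The $K$th derivatives at $0$ of the two functions are $\E[Y^2x^K]$ and $\mathcal G_K(Y,Y)$. Cauchy's estimate bounds their difference by $K!\,(2\nu)^KCb/\nu$. The statement for two variables follows by polarization. \hfill$\square$

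\section{Why one mixed moment controls the error (Theorem~\ref{thm:lead} and Proposition~\ref{prop:other})}
\label{app:lead}

Put $D=F(-x)^K$ and $g(x)=2(-x)^K-x^{2K}$. By Eq.~\eqref{eq:id}, $\cV_K=\Var(F-D)$, so
\begin{equation}\label{eq:exact}
\Delta_K=2\,\Cov(F,D)-\Var(D)=\E[F^2g(x)]-\E D\,(2\E F-\E D).
\end{equation}
We first show that
\begin{equation}\label{eq:key}
\big|\Delta_K-2(-1)^K\E[L^2x^K]\big|\le C_K\big(\nu^{K+1}\cV_1+T\big).
\end{equation}

\paragraph{The quadratic term.}
On $B^c$ we have $F=L/(1+x)$, with $(1+x)^{-1}\le2$ and $|(1+x)^{-2}-1|\le6|x|$. On $B$ we have $|x|\le1$ and $|L|\le|F|/2$. Therefore
\[
\big|F^2g(x)-2L^2(-x)^K\big|\le L^2\big(12|x|^{K+1}+4x^{2K}\big)+4F^2\one_B .
\]
By Lemma~\ref{lem:mom}(a), the expectation is at most $C_K\nu^{K+1}\cV_1+4T$, since $2K\ge K+1$ and $\nu\le2$.

\paragraph{The product of means.}
Let $\tau=\{T\,\Pb(B)\}^{1/2}$. Since $\E L=0$, we have $\E F=-\E[Fx]$. Splitting over $B^c$ and $B$ and applying the Cauchy--Schwarz inequality,
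\[
|\E F|\le2\rho\sqrt{\cV_1}+\tau,\qquad|\E D|\le C_K\nu^K\sqrt{\cV_1}+\tau .
\]
The last term of Eq.~\eqref{eq:exact} is thus at most $C_K(\nu^{K+1}\cV_1+\tau\sqrt{\cV_1}+T)$ in modulus. Now $\tau\sqrt{\cV_1}\le T+\Pb(B)\cV_1$, and $\Pb(B)\le C_Kb^{K+1}$ by Lemma~\ref{lem:mom}(b). This proves Eq.~\eqref{eq:key}.

\paragraph{Completion of the theorem.}
Apply Lemma~\ref{lem:mom}(c) with $Y=Y'=L$, conditionally on the field. Because $\E\bar y=0$, we have $\E[\bar y\tilde y]=\sum_{i,j}\pi_iv_j\sigma_{ij}$. Hence $2(-1)^K\E[L^2x^K]$ differs from $\Gamma_K$ by at most $C_Kb\nu^{K-1}\cV_1$. Since $\nu^{K+1}\le4b\nu^{K-1}$, Eq.~\eqref{eq:lead} follows.

Given a nonempty reporting pattern $\mathbf s$, $F$ is a fixed convex combination of the $y_i$, and $F=0$ on $A_\emptyset$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E[F^2\mid\mathbf s]\le\max_i\E y_i^2 .
\end{equation}
Also $1+x\ge\min_ia_i=b/\omega$ off $A_\emptyset$, so $F^2\le(\omega/b)^2L^2$. These two inequalities and Lemma~\ref{lem:mom}(b) give Eq.~\eqref{eq:T}. Under Eq.~\eqref{eq:range}, $T\le4b^{-3}e^{-1/(40b)}\cV_1\le C_Kb^{K+1}\cV_1$, so $T$ can be omitted from both Eqs.~\eqref{eq:lead} and~\eqref{eq:key}. \hfill$\square$

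\paragraph{The other truncations.}
Write $p(x)=\sum_{j<K}(-x)^j$. By Eq.~\eqref{eq:id},
\[
\mu_2^{(n_1,n_2)}-\cV_K=2m_r\Cov\big(Lp(x),d(x)\big)+m_r^2\Var\big(d(x)\big).
\]
The lowest term of $d$ is $\pm x^{n+1}$. Lemma~\ref{lem:mom}(a) with $Y=1$ gives $\|d(x)\|\le C\nu^{n+1}$. Since $p(0)=1$ and $\E L=0$, the same lemma gives $|\E[Lp(x)]|\le C\nu\sqrt{\cV_1}$ and
\[
\big|\Cov(Lp(x),d(x))\big|\le\big|\E[Lx^{n+1}]\big|+C\nu^{n+2}\sqrt{\cV_1}.
\]
The first term on the right is always at most $C\nu^{n+1}\sqrt{\cV_1}$. For odd $n$, apply Lemma~\ref{lem:mom}(c) conditionally, with $Y=L$ and $Y'=1$. The main term $\mathcal G_{n+1}(L,1)=n!!\,\rho^{n+1}\bar y$ has mean zero, so $|\E[Lx^{n+1}]|\le Cb\nu^n\sqrt{\cV_1}$. In both cases $\nu^{n+2}\le4\zeta$, which proves Proposition~\ref{prop:other}. \hfill$\square$

\section{Why the worst-case bounds are attained (Theorem~\ref{thm:worst})}
\label{app:worst}

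For deterministic $y\in\mathbb R^N$, put $L_y=\sum_ia_is_iy_i$. These variables are exactly the linear combinations of $s_1,\ldots,s_N$. The field $r=Zy$ has $m_r=0$, $L=ZL_y$, and $\cV_1=\|L_y\|^2$.

\paragraph{The leading constant.}
We have $\|L_y\|^2=y^{\mathsf T}Qy$, where $Q=\mathrm{diag}(v)+\pi\pi^{\mathsf T}$. Let $e_0=(1+\sum_i\alpha_i/q_i)^{-1}$. Since $\pi_i^2/v_i=\alpha_i/q_i$ and $\sum_i\pi_i=1$, the Sherman--Morrison formula gives
\[
\pi^{\mathsf T}Q^{-1}\pi=1-e_0,\qquad\pi^{\mathsf T}Q^{-1}v=e_0,\qquad v^{\mathsf T}Q^{-1}v=\rho^2-e_0=\chi^2 .
\]
In particular $e_0\le\rho^2$. On the unit sphere of a Euclidean space, the maximum of $|\langle f,y\rangle\langle f',y\rangle|$ is $\tfrac12(|\langle f,f'\rangle|+|f||f'|)$. Using the inner product defined by $Q$,
\[
\max_{y\ne0}\frac{\tilde y^2}{\|L_y\|^2}=\chi^2,\qquad
\max_{y\ne0}\frac{|\bar y\tilde y|}{\|L_y\|^2}=\tfrac12\big(e_0+\chi\sqrt{1-e_0}\big).
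\]
The second maximum differs from $\chi/2$ by at most $e_0\le b$.

For a random field, the corresponding inequalities hold for each realization and may be averaged. Equality is attained by fields $r=Zy$. Thus $\sup|\Gamma_K|/\cV_1$ equals $\cE_K^0$ for even $K$, and differs from it by at most $C_Kb\rho^{K-1}$ for odd $K$. Theorem~\ref{thm:lead} now gives part (i).

\paragraph{Two fields whose errors cannot both be small.}
The function $g$ takes both signs, so the error for a single field can vanish by cancellation. A combination of the errors for two fields has a nonnegative integrand. Put $x_0=0$ for odd $K$ and $x_0=2^{1/K}$ for even $K$. For $x>-1$, define
\[
G_K(x)=g(x)\,\frac{x_0-x}{1+x}=\begin{cases}
\dfrac{x^{K+1}(2+x^K)}{1+x},&K\text{ odd},\\[9pt]
\dfrac{x^K(2-x^K)(2^{1/K}-x)}{1+x},&K\text{ even}.
\end{cases}
\]
In both cases $G_K\ge0$. For odd $K$ we have $2+x^K\ge1+x$, so $G_K(x)\ge x^{K+1}$.

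\begin{Lemma}\label{lem:sign}
If $b\le1$, then $\E[G_K(x)\one_{\{S>0\}}]\le5\,\cE_K$ for every $K\ge1$.
\end{Lemma}

\textbf{Proof.} For a field with zero site means, Eq.~\eqref{eq:exact} reads $\Delta_K=\E[F^2g(x)]$. The field $r_i=Z$ has $F^2=\one_{\{S>0\}}$ and $\cV_1=1+\rho^2\le2$. The field $r_i=Z_i/\sqrt{a_i}$ has $\E[L^2\mid\mathbf s]=1+x$, so that $\cV_1=1$ and $\E[F^2\mid\mathbf s]=(1+x)^{-1}$ on $\{S>0\}$. Multiply the error for the second field by $1+x_0\le3$ and subtract the error for the first. The result is $\E[G_K(x)\one_{\{S>0\}}]$. \hfill$\square$

\paragraph{Conditioning on the heaviest site.}
Let $\varepsilon=\max(b,\rho^2/q_1)\le\tfrac14$. Put $\Theta=\nu^K$ for even $K$ and $\Theta=b\nu^{K-1}$ for odd $K$. We show that $\cE_K\ge c_K\Theta$ when $\varepsilon$ is small enough, by estimating
\[
M_j=\E[x^K\mid s_1=j],\qquad j=0,1,
\]
from below and from above.

\emph{From below.} We have $\E[x^2\mid s_1=j]=\rho^2-v_1+b^2(j-\alpha_1)^2$ and $v_1\le\min(\rho^2,b^2/4)$. For at least one $j$, this conditional moment is therefore at least $\max(\rho^2,b^2/4)\ge\nu^2/9$. For even $K$, Jensen's inequality gives $\max_jM_j\ge(\nu/3)^K$.

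For odd $K$ and real $u'>u$,
\[
2(u'^K-u^K)-(u'-u)(u'^{K-1}+u^{K-1})=(u'+u)(u'^{K-1}-u^{K-1})\ge0 .
\]
Take $u$ and $u'=u+b$ to be the values of $x$ with $s_1=0$ and $s_1=1$, the other indicators being the same. Averaging and using Jensen's inequality gives $M_1-M_0\ge\tfrac12b(\nu/3)^{K-1}$. Thus, for both parities,
\begin{equation}\label{eq:Mlow}
\max_j|M_j|\ge c_K\Theta .
\end{equation}

\emph{From above.} Apply Eq.~\eqref{eq:key} to the fields $r=Zy$. Under Eq.~\eqref{eq:range}, every linear combination $Y$ of the $s_i$ satisfies
\begin{equation}\label{eq:test}
2\,|\E[Y^2x^K]|\le\cE'\|Y\|^2,\qquad\cE':=\cE_K+C_K\nu^{K+1}.
\end{equation}
The choice $Y=s_1$ gives $|M_1|\le\cE'$. The variable $1-s_1$ is not a linear combination of the $s_i$, so for $M_0$ we use
\[
Y=\frac{\sum_{i>1}a_is_i}{1-\pi_1}-s_1=(1-s_1)+Y_1,\qquad Y_1=\frac{x-\xi_1}{1-\pi_1}.
\]
Here $Y_1$ is centered and independent of $s_1$, and $\|Y_1\|\le2\rho$. Hence $\|Y\|^2\le q_1+4\rho^2\le2q_1$. Moreover,
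\[
Y^2=(1-s_1)+Y_1Y_2,\qquad Y_2=2(1-s_1)+Y_1\in\mathcal A,
\]
with $\|Y_2\|\le3\sqrt{q_1}$, so that $\|Y_1\|\,\|Y_2\|\le6q_1\sqrt\varepsilon$.

For even $K$, Lemma~\ref{lem:mom}(a) and the Cauchy--Schwarz inequality give $|\E[Y_1Y_2x^K]|\le C_Kq_1\sqrt\varepsilon\,\Theta$. For odd $K$, use Lemma~\ref{lem:mom}(c) with $\bar Y_1=0$, $\bar Y_2=2q_1$, and $|\tilde Y_1|\le2\rho^2$. It gives $|\E[Y_1Y_2x^K]|\le C_Kq_1(\rho^{K+1}+\sqrt\varepsilon\,\Theta)$. Since $q_1M_0=\E[Y^2x^K]-\E[Y_1Y_2x^K]$, Eqs.~\eqref{eq:Mlow} and~\eqref{eq:test} yield
\begin{equation}\label{eq:absorb}
c_K\Theta\le\cE_K+C_K\big(\nu^{K+1}+\sqrt\varepsilon\,\Theta\big).
\end{equation}

\emph{Absorbing the remainder.} For even $K$, $\nu^{K+1}=\nu\Theta\le2\sqrt\varepsilon\,\Theta$. For odd $K$, Jensen's inequality and Lemma~\ref{lem:sign} give
\[
\rho^{K+1}\le\E x^{K+1}\le5\cE_K+\Pb(A_\emptyset)\le5\cE_K+C_Kb^{K+1},
\]
because $A_\emptyset\subseteq B$. Hence $\nu^{K+1}\le C_K(\cE_K+b^{K+1})\le C_K(\cE_K+\varepsilon\Theta)$. In either case, Eq.~\eqref{eq:absorb} gives $\cE_K\ge c_K\Theta\ge c_Kb\nu^{K-1}$ once $\varepsilon$ is below a threshold depending only on $K$.

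Together with part (i), this shows that $\cE_K\asymp_K\cE_K^0+b\nu^{K-1}$. Considering $\rho\ge b$ and $\rho<b$ separately, and using $\chi\le\rho$, gives Eq.~\eqref{eq:two}. Under MCAR, $\rho^2/q_1\le b$ by Eq.~\eqref{eq:basic}, so $\varepsilon=b$. \hfill$\square$

\section{Where the divergent series is most accurate (Theorem~\ref{thm:opt})}
\label{app:opt}

\paragraph{The general bound.}
Under Eq.~\eqref{eq:range}, $T\le Ce^{-1/(50b)}\cV_1$, so $\|F\|^2\le4\cV_1+T\le C\cV_1$. For $K=\lfloor1/(8b)\rfloor$ we have $K\ge1/(16b)$ and $\sqrt{2K}\rho+2Kb\le\tfrac34$. By Lemma~\ref{lem:mom}(a),
\[
\|D\|^2\le4\E[L^2x^{2K}]+T\le32\,(15/16)^{2K}\cV_1+T\le Ce^{-c/b}\cV_1 .
\]
Since $|\Delta_K|\le2\|F\|\,\|D\|+\|D\|^2$, part (i) follows.

\paragraph{The function $J$.}
Now assume the hypotheses of part (ii), and take $N$ large enough that $b\le1$. Regularity gives $N^{-1}\log\E e^{Ntx}\to\Psi(t)$ for every real $t$. The function $\Psi$ is smooth, with $\Psi''>0$, $\Psi(0)=\Psi'(0)=0$, and $\Psi'(\infty)=q/\alpha>1$.

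The minimum defining $J(k)$ is attained at the unique $t_k>0$ with $t_k\Psi'(t_k)=k$. Put $u_k=\Psi'(t_k)$, which increases continuously from $0$ to $q/\alpha$. Then
\[
J(k)=k\log u_k+\Psi(t_k)-t_ku_k,\qquad J'(k)=\log u_k,\qquad J(0+)=0 .
\]
Let $k_0$ satisfy $u_{k_0}=1$. The function $J$ strictly decreases on $(0,k_0]$ and strictly increases afterwards. Thus $J(2k)-J(k)$ is negative for $k\le k_0/2$, positive for $k\ge k_0$, and strictly increasing in between. It has a unique root $k_*\in(k_0/2,k_0)$, and $J(k_*)<0$.

\paragraph{The upper bound.}
By Eq.~\eqref{eq:V1}, $\E y_i^2\le\cV_1/v_i\le CN^2\cV_1$, where $C$ depends on $A$ and $\alpha$. Conditioning on $\mathbf s$ and using Eqs.~\eqref{eq:exact} and~\eqref{eq:jensen},
\[
\cE_K\le CN^2\big(4\,\E|x|^K+\E x^{2K}\big).
\]
For $u\ge0$,
\[
\E e^{u(s_i-\alpha)}-\E e^{-u(s_i-\alpha)}=2\{\alpha\sinh(qu)-q\sinh(\alpha u)\}\ge0,
\]
because $q>\alpha$ and $\sinh(z)/z$ is increasing for $z>0$. Hence $\E e^{Nt|x|}\le2\E e^{Ntx}$ for $t\ge0$. Equation~\eqref{eq:power}, with $Nt_k$ in place of $t$, now gives $\limsup N^{-1}\log\E|x|^p\le J(k)$ whenever $p/N\to k>0$. Taking $K=\lceil k_*N\rceil$ and using $J(k_*)=J(2k_*)$,
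\begin{equation}\label{eq:up}
\limsup_{N\to\infty}\frac1N\log\inf_K\cE_K\le J(k_*).
\end{equation}

\paragraph{The lower bound.}
We use the following form of the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ}. If $N^{-1}\log\E e^{Ntx}$ converges for all real $t$ to a finite differentiable function $\Psi(t)$, then for every $t$ and $\delta>0$,
\begin{equation}\label{eq:GE}
\liminf_{N\to\infty}\frac1N\log\Pb\big(|x-\Psi'(t)|<\delta\big)\ge\Psi(t)-t\Psi'(t).
\end{equation}
For either parity of $K$, the formulas for $G_K$ give
\[
G_K(x)\ge\tfrac12x^{K+1}(1-x)\quad(0<x<1),\qquad
G_K(x)\ge x^{2K}\,\frac{x-\sqrt x}{2+2x}\quad(x>1,\ x^K\ge4).
\]
For the second inequality with even $K$, note that $x^K\ge4$ implies $x^K-2\ge x^K/2$ and $2^{1/K}\le\sqrt x$. The pattern in which all sites report has $x=q/\alpha>1$. Lemma~\ref{lem:sign} therefore shows that $\cE_K\to\infty$ as $K\to\infty$ at fixed $N$, so the minimum over $K$ is attained.

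Fix $k<k_0$, so that $0<u_k<1$, and take $\delta$ small. On $\{|x-u_k|<\delta\}$, the first inequality gives $G_K(x)\ge c\,(u_k-\delta)^{kN}$ for all $K\le kN$, with $c>0$ independent of $K$ and $N$. Apply Lemma~\ref{lem:sign} and Eq.~\eqref{eq:GE}, and let $\delta\to0$, to obtain
\begin{equation}\label{eq:lo1}
\liminf_{N\to\infty}\frac1N\log\min_{K\le kN}\cE_K\ge J(k)\qquad(0<k<k_0).
\end{equation}
Similarly, fix $k>k_0/2$, so that $u_{2k}>1$. For small $\delta$ and large $N$, the second inequality gives $G_K(x)\ge c\,(u_{2k}-\delta)^{2kN}$ on $\{|x-u_{2k}|<\delta\}$, for all $K\ge kN$. Hence
\begin{equation}\label{eq:lo2}
\liminf_{N\to\infty}\frac1N\log\min_{K\ge kN}\cE_K\ge J(2k)\qquad(k>k_0/2).
\end{equation}

Taking $k=k_*$ in Eqs.~\eqref{eq:lo1} and~\eqref{eq:lo2}, and comparing with Eq.~\eqref{eq:up}, proves the limit of $N^{-1}\log\cE_{K_N}$. Taking $k=k_*-\varepsilon$ in Eq.~\eqref{eq:lo1} and $k=k_*+\varepsilon$ in Eq.~\eqref{eq:lo2} gives exponents strictly larger than $J(k_*)$. Therefore $|K_N/N-k_*|<\varepsilon$ for all large $N$, for every small $\varepsilon>0$. \hfill$\square$

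\end{document}
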